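# A Short Proof of the Variance Decomposition for Q-Function Estimators in Finite-Horizon MDP Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Xu, Chen, El-Amine, and Fu decomposed the variance of a sampled Q-function in a finite-horizon Markov decision process (MDP) into contributions from rewards, transitions, and successor value estimates. We give a short proof of their theorem under the same hypotheses. Conditioning on the successor estimates shows that the variance from $m$ samples has the form $c+b/m$, where $c$ is immediate. The coefficient $b$ is then read off from the case $m=1$. No transition counts or covariance calculations are needed. The argument also covers correlated successor estimates and gives the exact bias of the usual variance estimator at every sample size $m\ge2$.

**Index Terms.** Markov decision processes, Monte Carlo tree search, variance decomposition.

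## I. Introduction

Monte Carlo tree search estimates the value of an action by averaging sampled rewards and the estimated values of the states reached. Selection rules such as optimal computing budget allocation [2] also need the variance of this average. Samples that reach the same state share a value estimate, so the formula for independent and identically distributed (i.i.d.) observations does not apply.

Earlier variance formulas for MDPs are of two kinds. The first concerns the random return of a policy, as in Sobel [3]. The second concerns uncertainty about the value function. Mannor et al. [4] approximate the variance caused by an empirically estimated model, and Luis et al. [5] derive an exact recursion for a Bayesian posterior variance.

The main theorem of Yue et al. [1, Thm. 1] is an exact formula of the second kind for one sampled Bellman backup. Their proof, the only one of the full statement that we know, computes two variances and a covariance and then recombines them. We show that it suffices to compute the variance of a single sample.

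Section II states the theorem and gives the complete proof, which uses only the law of total variance and elementary moments. Section III deduces the bias of the i.i.d.-based variance estimator and the consistency of the recursive estimator of [1]. Section IV concludes.

## II. Variance Propagation in MDPs

We work in the model of [1], an undiscounted MDP with finite horizon and finitely many states and actions, in which the period is part of the state. Fix a nonterminal state $s$ and an action $a$. Let $s'_1,\dots,s'_k$ be the successor states, reached with probabilities $p_1,\dots,p_k$.

A fixed number $m=N(s,a)\ge1$ of i.i.d. pairs $(I_j,R_j)$ is drawn. Here $\mathbb P(I_j=i)=p_i$, and given $I_j=i$, the reward $R_j$ is distributed as $R(s,a,s'_i)$. Write $Y_i=\hat V(s'_i)$ for the successor value estimators and $Y=(Y_1,\dots,Y_k)$. With the augmented samples $X_j=R_j+Y_{I_j}$, the backup is

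$$
\hat Q(s,a)=\frac1m\sum_{j=1}^m X_j,
\qquad
\hat V(s)=\max_a\hat Q(s,a),
\tag{1}
$$

and $\hat V=0$ at terminal states. Rewards and value estimators have finite variance. The quantity to be computed is $\zeta^2(s,a)=\operatorname{Var}[\hat Q(s,a)]$.

### A. Previous Work

The proof in [1] splits $m\hat Q(s,a)$ into $S_R=\sum_jR_j$ and $S_Y=\sum_jY_{I_j}$. It evaluates $\operatorname{Var}(S_R)$, $\operatorname{Var}(S_Y)$, and $\operatorname{Cov}(S_R,S_Y)$ by three conditioning arguments. These use the covariance matrix of the multinomial transition counts and the expectation of a quadratic form in $Y$. The results are then added and regrouped into squares.

When the rewards vanish and the $Y_i$ are stratum sample means, the theorem reduces to Neyman's variance formula for double sampling [6]. Its textbook derivation [7, Ch. 12] also goes through multinomial moments.

The ingredients of the proof below are standard. The form $c+b/m$ for the variance of a conditionally i.i.d. average is familiar from random-effects models and nested simulation; see, e.g., [8]. Yue et al. themselves condition on $Y$ when treating $S_Y$, and they use the conditional independence of the $X_j$ in their later theorems. The simplification comes from keeping each $X_j$ whole and obtaining $b$ from the case $m=1$.

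### B. Q-function Estimation Variance

The statement uses the following moments:

- $\alpha_i$ and $\tau_i^2$ are the mean and variance of $R(s,a,s'_i)$.
- $\mu_i$ and $\sigma_i^2$ are the mean and variance of $Y_i=\hat V(s'_i)$.
- $q=\mathbb E[\hat Q(s,a)]=\mathbb E[X_1]$.

**Theorem 1** (Yue et al. [1, Thm. 1]). *Let $Y_1,\dots,Y_k$ be independent, and let $Y$ be independent of $\{(I_j,R_j)\}_{j=1}^m$. Then*

$$
\zeta^2(s,a)=\sum_{i=1}^kp_i^2\sigma_i^2
+\frac1m\Bigl[\sum_{i=1}^kp_i(1-p_i)\sigma_i^2
+\sum_{i=1}^kp_i\tau_i^2
+\sum_{i=1}^kp_i(\alpha_i+\mu_i-q)^2\Bigr].
\tag{2}
$$

*Proof.* Given $Y$, the $X_j$ are i.i.d. with mean $\sum_ip_i(\alpha_i+Y_i)$. Since the $Y_i$ are independent, this conditional mean has variance $c=\sum_ip_i^2\sigma_i^2$. The law of total variance therefore gives

$$
\zeta^2(s,a)=c+\frac bm,
\qquad b:=\mathbb E\bigl[\operatorname{Var}(X_1\mid Y)\bigr].
\tag{3}
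$$

To find $b$, apply (3) to the first sample alone, with the same $Y$. Given $I_1=i$, that sample is the sum of the independent variables $R_1$ and $Y_i$, so it has mean $\alpha_i+\mu_i$ and variance $\sigma_i^2+\tau_i^2$. Hence

$$
c+b=\mathbb E\bigl[(X_1-q)^2\bigr]
=\sum_{i=1}^kp_i\bigl[\sigma_i^2+\tau_i^2+(\alpha_i+\mu_i-q)^2\bigr].
\tag{4}
$$

Subtracting $c$ changes the coefficient of $\sigma_i^2$ from $p_i$ to $p_i(1-p_i)$, so $b$ is the bracket in (2). ∎

Two features of the decomposition are visible from this proof.

- **Origin of the terms.** The three summands in (4) are the successor, reward, and transition contributions to the variance of one sample. The part $c$ is common to all samples and survives averaging, while the rest is divided by $m$.
- **Correlated successors.** Independence among the $Y_i$ was used only to evaluate $c$. If they are correlated, for example through shared descendants, (3) and (4) still hold with $c=\sum_{i,h}p_ip_h\operatorname{Cov}(Y_i,Y_h)$.

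## III. Consistent Estimation

This section draws two consequences from (3). The hypotheses of Theorem 1 remain in force, and $m\ge2$.

### A. Exact bias of $\hat\zeta^2_{\mathrm{iid}}(s,a)$

Treating the augmented samples as i.i.d. leads to the estimator

$$
\hat\zeta^2_{\mathrm{iid}}(s,a)=\frac1{m(m-1)}\sum_{j=1}^m\bigl(X_j-\hat Q(s,a)\bigr)^2 .
$$

Its bias is identified in [1, Thm. 2] in the limit $m\to\infty$. The same expression is exact for finite $m$.

**Theorem 2.** *For every $m\ge2$,*

$$
\zeta^2(s,a)-\mathbb E\bigl[\hat\zeta^2_{\mathrm{iid}}(s,a)\bigr]=\sum_{i=1}^kp_i^2\sigma_i^2 .
$$

*Proof.* Given $Y$, the quantity $m\hat\zeta^2_{\mathrm{iid}}(s,a)$ is the unbiased sample variance of i.i.d. observations, so its conditional mean is $\operatorname{Var}(X_1\mid Y)$. Thus $\mathbb E[\hat\zeta^2_{\mathrm{iid}}(s,a)]=b/m$. Subtract this from (3). ∎

In particular, $\hat\zeta^2_{\mathrm{iid}}$ captures the term $m^{-1}\sum_ip_i(1-p_i)\sigma_i^2$ on average. That term appears as a bias in [1, Thm. 4] because $Y$ is there replaced by its mean.

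### B. The recursive estimator $\hat\zeta^2(s,a)$

Let $\hat p_i$ be the fraction of samples that reach $s'_i$. Yue et al. define

$$
\hat\zeta^2(s,a)=\hat\zeta^2_{\mathrm{iid}}(s,a)+\sum_{i=1}^k\hat p_i^{\,2}\,\hat\zeta^2(s'_i),
\tag{5}
$$

where $\hat\zeta^2(s'_i)$ is the estimate for the empirically best action at $s'_i$, or zero if $s'_i$ is terminal. For completeness, we derive their consistency result from (3).

**Theorem 3** (cf. [1, Thm. 5]). *Let $m\to\infty$ in a fixed MDP, with the successor estimators allowed to depend on $m$. Assume that*

1. *each $\mu_i$ stays bounded,*
2. *each $\sigma_i^2$ tends to $0$, and*
3. *$m\sum_i\bigl|\hat p_i^{\,2}\hat\zeta^2(s'_i)-p_i^2\sigma_i^2\bigr|\xrightarrow{p}0$.*

*Then $m\bigl(\hat\zeta^2(s,a)-\zeta^2(s,a)\bigr)\xrightarrow{p}0$.*

*Proof.* By (3), (5), and assumption 3, it suffices to show that $m\hat\zeta^2_{\mathrm{iid}}(s,a)-b\xrightarrow{p}0$. Write $X_j=w^\top Z_j$, where

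$$
w=(1,Y_1,\dots,Y_k)^\top,
\qquad
Z_j=(R_j,\mathbf 1\{I_j=1\},\dots,\mathbf 1\{I_j=k\})^\top .
$$

Let $\Gamma$ and $\hat\Gamma$ be the true and sample covariance matrices of the i.i.d. vectors $Z_j$. Then

$$
m\hat\zeta^2_{\mathrm{iid}}(s,a)=w^\top\hat\Gamma w,
\qquad
b=\mathbb E[w^\top\Gamma w].
$$

Assumptions 1 and 2 bound $\mathbb E\|w\|^2$, and $\hat\Gamma\xrightarrow{p}\Gamma$ by the law of large numbers. Hence $w^\top(\hat\Gamma-\Gamma)w\xrightarrow{p}0$.

Put $\bar w=\mathbb E[w]$. Since $\mathbb E\|w-\bar w\|^2=\sum_i\sigma_i^2\to0$, the Cauchy–Schwarz inequality shows that

$$
D:=w^\top\Gamma w-\bar w^\top\Gamma\bar w=(w-\bar w)^\top\Gamma(w+\bar w)
$$

tends to $0$ in $L^1$. So does $D-\mathbb E[D]=w^\top\Gamma w-b$. Adding the two limits completes the proof. ∎

In place of assumption 1, [1] asks that $Y_i$ converge in probability to its mean. No generality is lost, because assumption 1 holds automatically for estimators built by (1). Indeed, backward induction bounds $|\hat V|$ by the sum, over the finitely many action nodes, of $\sup_n|\bar R_n|$, where $\bar R_n$ is the average of the first $n$ rewards at the node. Doob's inequality for the reverse martingale $\bar R_n$ gives $\mathbb E[\sup_n\bar R_n^2]\le4\,\mathbb E[R_1^2]<\infty$.

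## IV. Conclusion

The variance decomposition of [1] follows from two facts: the variance of the backup is affine in $1/m$, and its value at $m=1$ is the variance of a finite mixture. The first fact also gives the exact bias of the i.i.d.-based estimator and leads to the consistency of the recursive one. As in [1], the sample size at the current node is fixed and its samples are independent of the successor estimates. Fully adaptive tree search, where these conditions can fail, is not covered.
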